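# A Randomized Three-Stage Algorithm Finding a Polynomial Zero to O(log n) Bits in O(n√log n) Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm which approximates one zero of any polynomial of degree $n$ whose zeros lie in the unit disk. Cost is measured in exact arithmetic operations and comparisons. The answer always meets the prescribed tolerance, and nothing is assumed about the multiplicity or separation of the zeros. For tolerance $n^{-A}$, with $A$ fixed, the expected cost is $O(n\sqrt{\log n})$.

More generally, let the tolerance be $2^{-b}$, where $b\le 2^{n^\gamma}$ and $\gamma>0$ is an absolute constant. The expected cost is $O(n\sqrt{\log n\,\log h}+n\log h)$, where $h=16+\lceil b/\log n\rceil$. This is $o(n\log n)$ whenever $b=n^{o(1)}$.

The algorithm consults the polynomial only through its remainders modulo polynomials of degree at most $k$. For tolerance $n^{-10}$, and $k$ between a suitable power of $\log n$ and a small power of $n$, we prove that $\Theta(\log n/\log k)$ remainders are necessary and sufficient.

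**Table of contents**

1. Introduction
2. Division by a polynomial of high degree
3. The weight of a disk
4. Counting zeros on random circles
5. Continuation of fixed-shift data
6. Variable shifts without access to $P$
7. The three-stage algorithm
8. Proof of global convergence and of the cost bound
9. A lower bound on the number of divisions

## 1. Introduction

We study the cost of calculating one zero of a polynomial

$$P(z)=\sum_{i=0}^n a_iz^{n-i}=\prod_{i=1}^n(z-\rho_i),\qquad a_0=1,\quad |\rho_i|\le1,\quad n\ge2,$$

to within $2^{-b}$, where $b\ge1$. The coefficients may be complex, and zeros are repeated according to multiplicity. An exact real arithmetic operation, a comparison, and the drawing of a uniform random number each cost one unit. Roots of unity whose order is a power of two are available as constants. Logarithms are to base 2, and

$$h=16+\lceil b/\log n\rceil .$$

Jenkins and Traub [7] sought a method which converges for every distribution of zeros and takes little time. They gained speed by dividing by a quadratic shift polynomial, and they observed that their running time hardly depended on the configuration of the zeros. Their convergence theorem does not bound that time. We ask how small a bound can hold for all configurations, and we approach the question with shift polynomials of much higher degree.

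The algorithm has the following properties.

(i) It needs no starting value, and its answer is always within $2^{-b}$ of a zero. Only its cost is random.

(ii) For $b=O(\log n)$ its expected cost is $O(n\sqrt{\log n})$.

(iii) For $b\le2^{n^\gamma}$, with $\gamma>0$ an absolute constant, its expected cost is $O(n\sqrt{\log n\log h}+n\log h)$.

(iv) For $b=10\log n$, the number of divisions it performs is optimal up to a constant factor, given the degree of the divisors.

Thus for $b=n^{o(1)}$ a zero costs asymptotically less than one standard fast Fourier transform of the coefficients.

Renegar [15] calculated all the zeros in $O(n^2\log n\log b+n^3\log n)$ operations. Pan [10] reduced this to $O(n\log^2n\,(\log^2n+\log b))$. Following only the smaller factor in his splitting method saves a factor $\log n$ when one zero is wanted. A cost of $O(n\log b)$ is known when an isolating disk for a simple zero is supplied (Pan and Tsigaridas [13]). When all zeros are real, Louis and Vempala [8] find the largest with $O(b\log n)$ evaluations. We know of no earlier bound $o(n\log n)$ for arbitrary polynomials at tolerance $1/n$.

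Our result concerns one zero and exact arithmetic. Unlike [10], we do not bound the working precision. The constants are very large, and no claim of practical speed is made.

Several ingredients come from earlier work. The division in §2 combines the splitting of Paterson and Stockmeyer [14] and Brent and Kung [3] with stored Fourier transforms. Shaw and Traub [17] had shown that many derivatives cost few multiplications, but we count additions as well. Sums of $P'/P$ over a circle were used by Delves and Lyness [4] and Schönhage [16], and Pan [11], [12] has developed tests from them, including randomized ones. Alternating subdivision with a fast approach to a cluster is the plan of [15] and [2]. Continuation by truncated Taylor series is classical; see Henrici [6].

The new device is to make many changes of shift between two consultations of $P$. From Taylor coefficients of $P'/P$ we predict the data at later shifts, under every possible answer to the questions which an ordinary algorithm would have to settle along the way. There are few enough possibilities that one division tests all the outcomes.

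In §2 we show that, after preprocessing, a division by a polynomial of degree up to $\sqrt n$ costs $O(n)$. A measure of progress is defined in §3 and estimated in §4. The prediction process is developed in §§5 and 6. The algorithm is stated in §7, and the main results, Theorems 8.1 and 8.2, are proved in §8. The lower bound is in §9.

Throughout, $C$ denotes absolute constants which may differ from place to place, $D(c,r)$ is a closed disk, and

$$F(z)=\frac{P'(z)}{P(z)}=\sum_i\frac1{z-\rho_i},\qquad d(z)=\min_i|z-\rho_i|,\qquad J=\lceil\log n\rceil .$$

## 2. Division by a polynomial of high degree

A *division of degree $k$* is the calculation of $P \bmod S$ for a monic polynomial $S$ of degree at most $k$. If $S=\prod_j(z-s_j)^{\lambda_j}$, the remainder has the same first $\lambda_j$ Taylor coefficients at $s_j$ as $P$. Hence one division and $k^{O(1)}$ further operations yield all these coefficients, and the first $\lambda_j-1$ coefficients of $F$ at each $s_j$. If we ever find $P(s_j)=0$, we return $s_j$ and stop.

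We use the standard fact that multiplication and division with remainder of polynomials of degree $O(k)$, and Fourier transforms of length $O(k)$ equal to a power of two, cost $O(k\log k)$ [5, Chapters 8 and 9].

**LEMMA 2.1.** *Let $2\le k\le\sqrt n$. After $O(n\log k)$ operations on the coefficients of $P$, each division of degree $k$ costs $O(n)$ operations.*

*Proof.* Round $k$ up to a power of two and let $m=\lceil\sqrt{(n+1)/k}\,\rceil$. Write

$$P(z)=\sum_{j<m}z^{kmj}\sum_{i<m}P_{ij}(z)z^{ki},\qquad \deg P_{ij}<k .$$

Store the Fourier transforms of length $2k$ of all the $P_{ij}$. This costs $O(m^2k\log k)=O(n\log k)$.

Given $S$, calculate $U_i=z^{ki}\bmod S$ for $i\le m$, and transform these polynomials. Each $V_j=\sum_{i<m}P_{ij}U_i$ has degree less than $2k$. The transforms of all the $V_j$ are therefore obtained pointwise in $O(m^2k)=O(n)$ operations. Invert these $m$ transforms and evaluate $\sum_jV_jU_m^j$ modulo $S$ by Horner's rule. The result is $P\bmod S$. Everything except the pointwise work costs $O(mk\log k)=O(\sqrt{nk}\log k)=O(n)$. ∎

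The total cost will thus be $O(n\log k)$, plus $O(n)$ for each division. Our task is to find a zero with few divisions.

## 3. The weight of a disk

For $D=D(c,r)$ define the *weight* and the *potential*

$$\nu(D)=\nu(c,r)=\sum_i\min\Big(1,\frac r{|\rho_i-c|}\Big),\qquad \Phi(D)=\nu(D)\,r^{1/h}.$$

The unit disk has potential $n$. If $D$ contains a zero, then $\nu(D)\ge1$. For such a disk,

$$\Phi(D)\le 1/n\quad\text{implies}\quad r\le n^{-h}\le2^{-b}. \tag{3.1}$$

**LEMMA 3.1.**

(i) *If $D'\subset D$, then $\nu(D')\le\nu(D)$.*

(ii) *If $\lambda\ge1$, then $\nu(c,\lambda r)\le\lambda\nu(c,r)$.*

(iii) *Let $c_1,c_2\in D(c,r/2)$, $r'\le r/4$ and $|c_1-c_2|\ge8r'$. Then $\min_j\nu(c_j,r')\le\frac58\nu(c,r)$.*

*Proof.* We compare the contributions of one zero $\rho$, and put $u=|\rho-c|$.

For (i), let $D'=D(c',r')$. Only the case $u>r$ needs attention. Then $|\rho-c'|\ge u-r+r'$, and $r'/(u-r+r')\le r/u$ because $(r-r')(u-r)\ge0$. Part (ii) is immediate.

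For (iii), suppose first that $u\le r$. One of $c_1,c_2$ is at distance at least $4r'$ from $\rho$, so the two contributions total at most $5/4$. If $u>r$, both distances are at least $u/2$, and the total is at most $4r'/u\le r/u$. Hence $\nu(c_1,r')+\nu(c_2,r')\le\frac54\nu(c,r)$. ∎

## 4. Counting zeros on random circles

Let $\tau=1+1/J$, and let $q$ be the least power of two with $q\ge J(J+4)$. Then

$$\tau\le2,\qquad \tau^{3J}<32,\qquad \tau^q\ge16n .$$

Fix a center $c$, and let $N(a)$ be the number of zeros in $D(c,a)$. Choose $y$ uniformly in the annulus $\tau a\le|y|\le\tau^2a$. Rejection sampling does this at expected cost $O(J)$. With $\omega$ a primitive $q$th root of unity, set

$$T=\operatorname{Re}\frac1q\sum_{j<q}y\omega^jF(c+y\omega^j)=\operatorname{Re}\sum_i\frac1{1-((\rho_i-c)/y)^q}. \tag{4.1}$$

The *estimate* $\hat N(a)$ is the mean of $R$ independent copies of $T$. Put $\Delta=N(\tau^3a)-N(a)$. We call the estimate *accurate* if

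$$N(a)-\frac{\Delta+1}{16}\le\hat N(a)\le N(\tau^3a)+\frac{\Delta+1}{16}. \tag{4.2}$$

**LEMMA 4.1.** *If $\Delta=0$, then always $|\hat N(a)-N(a)|\le1/8$. In every case the estimate is accurate with probability at least $1-CJ^2R^{-1/2}$.*

*Proof.* Consider the term of the last sum in (4.1) belonging to $u=\rho_i-c$. It is within $1/(16n-1)$ of 1 if $|u|\le a$, and within $1/(16n-1)$ of 0 if $|u|>\tau^3a$. This proves the first assertion.

The average of the term over the argument of $y$ is 1 for $|u|<|y|$ and 0 for $|u|>|y|$. Hence $N(a)\le \mathbb ET\le N(\tau^3a)$.

Each of the $\Delta$ remaining terms is an average of $q$ variables distributed as $y/(y-u)$. Here $|y|\le4a$, $|y-u|\le12a$, and the annulus has area at least $2\pi a^2/J$. Since $|z|^{-3/2}$ is locally integrable in the plane, $\mathbb E|y/(y-u)|^{3/2}\le CJ$. By the triangle inequality, the $L^{3/2}$ norm of $T-\mathbb ET$ is at most $CJ(\Delta+1)$.

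For independent real variables of mean zero, von Bahr and Esseen [1] proved that $\mathbb E|\sum X_i|^{3/2}\le2\sum\mathbb E|X_i|^{3/2}$. Therefore

$$\mathbb E|\hat N(a)-\mathbb ET|^{3/2}\le CJ^2R^{-1/2}(\Delta+1)^{3/2},$$

and Markov's inequality completes the proof. ∎

To *test* the disk $D(c,r)$, let $\kappa=\tau^{-3}$ and $a_j=r\kappa^{-j}$, and form $\hat N(a_j)$ for $0\le j<q$. The disk is *accepted* if $\hat N(a_j)\ge1/2$ for some $j<J$. Its estimated weight is

$$\hat\nu=1+(1-\kappa)\sum_{j<q}\kappa^j\hat N(a_j).$$

**LEMMA 4.2.** *If $D(c,r)$ is accepted, then $D(c,32r)$ contains a zero, whatever the random choices. If the estimates are accurate, then*

$$\nu(c,r)/16\le\hat\nu\le9\nu(c,r)+2,$$

*and $D(c,r)$ is accepted provided it contains a zero.*

*Proof.* Put $n_j=N(a_j)$. If $D(c,32r)$ contains no zero, then $n_J=0$, and Lemma 4.1 rules out acceptance.

Now assume accuracy. If $n_0\ge1$, then $n_{j+1}\le2n_j$ for some $j<J$, since otherwise $n_J>2^J\ge n$. For this $j$, (4.2) gives $\hat N(a_j)\ge n_j-(n_j+1)/16\ge7/8$.

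Finally, let

$$V=(1-\kappa)\sum_{j\ge0}\kappa^jn_j,\qquad V'=(1-\kappa)\sum_{j\ge0}\kappa^jn_{j+1}.$$

The identity $\nu(c,r)=\int_r^\infty N(a)\,ra^{-2}\,da$ gives $V\le\nu(c,r)\le V'\le8V$. The terms with $j\ge q$ contribute at most $n\kappa^q\le1/16$ to $V$. By (4.2),

$$1+V-\frac1{16}-\frac{V'+1}{16}\le\hat\nu\le1+V'+\frac{V'+1}{16},$$

and the stated bounds follow. ∎

## 5. Continuation of fixed-shift data

A *shift* is a pair $(s,x)$ with $s$ complex and $x>0$. It is *free* if $d(s)\ge5x$, and *regular* if $5x\le d(s)\le10x$. The *disk of the shift* is $D(s,32x)$, and the potential of a shift means the potential of its disk. The disk of a regular shift contains a zero.

At a free shift we have $|F|\le n/x$ on $D(s,4x)$. A *model of precision $L$* at a free shift is a rational function $G$ such that

$$|F(z)-G(z)|\le(n/x)2^{-L},\qquad z\in D(s,x).$$

It remains a model of that precision when $x$ is decreased. By Cauchy's estimate, the first $L$ terms of the Taylor series of $F$ at $s$ form such a model. Their coefficients are the numbers $-\sum_i(\rho_i-s)^{-\lambda}$. Apart from sign, these are the coefficients of $z^{n-1}$ in the polynomials generated from $P'$ by the single fixed-shift recurrence of [7].

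**LEMMA 5.1.** *Let $(s,x)$ and $(s',x)$ be free, with $|s-s'|\le x/2$. Let $G$ be a model of precision $L\ge12$ at $(s,x)$. Then the first $\lambda=\lceil L/3\rceil$ terms of the Taylor series of $G$ at $s'$ form a model of precision $L/2$ at $(s',x)$.*

*Proof.* Put $B=n/x$. Since $D(s',x/2)\subset D(s,x)$, the $j$th Taylor coefficient of $F-G$ at $s'$ has modulus at most $B2^{-L}(2/x)^j$. That of $F$ has modulus at most $B(4x)^{-j}$. On $D(s',x)$ the error is therefore at most

$$B\big(2^{\lambda-L}+\tfrac43\,4^{-\lambda}\big)\le\tfrac{10}3B\,2^{-2L/3}\le B\,2^{-L/2}. \qquad ∎$$

For a shift $(s,x)$ put $x'=2^{-16}x$. Its *lattice* is the part in $D(s,16x)$ of the square lattice through $s$ with mesh $x'/2$. The number $n_*$ of lattice points is an absolute constant, and we set $\theta=2^{-n_*}$.

A *region* is a set of lattice points which contains $s$ and is connected by nearest-neighbor edges. To *continue* $G$ through a region, choose a spanning tree rooted at $s$ and apply the truncation of Lemma 5.1 along its edges, with $x'$ in place of $x$. This can be carried out formally whether or not the shifts involved are free.

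**LEMMA 5.2.** *Let $G$ be a model of precision $L\ge12/\theta$ at a free shift $(s,x)$. Let $\Gamma$ be a curve in $D(s,15x)$ which starts at $s$ and on which $d\ge7x'$. Then there is a region which has a point within $x'$ of each point of $\Gamma$, and in which continuation gives a model of precision $\theta L$ at every shift $(a,x')$.*

*Proof.* Take the corners of all closed lattice squares which meet $\Gamma$. They form a region. Each corner $a$ is within $x'$ of $\Gamma$, so $d(a)\ge6x'$ and $(a,x')$ is free. Lemma 5.1 applies on every edge, and no path in the tree has more than $n_*$ edges. ∎

## 6. Variable shifts without access to $P$

We define two kinds of *move*. Each starts from a shift $(s,x)$, a rational function $G$ and a nominal precision $L$. Each produces a new shift and a new function, with nominal precision $\theta L/(16h)$. We always assume that

$$L\ge L_*=100(h+J)/\theta .$$

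**A step** is specified by a region and a point $a$ in it. Continue $G$ through the region. The result is the shift $(a,x')$ with the function obtained there.

**A jump** is specified by a region, a lattice point $c$ and an integer $t$ with $5\le t\le h$. Let $M$ be the power of two with $\theta L/2<M\le\theta L$. Let $\zeta_j=c+x\omega^j$, where $\omega$ is now a primitive $M$th root of unity. Continue $G$ through the region, and let $\tilde F_j$ be the value at $\zeta_j$ of the function belonging to a point of the region nearest to $\zeta_j$. Define

$$I(\varphi)=\frac1M\sum_{j<M}(\zeta_j-c)\tilde F_j\,\varphi(\zeta_j),\qquad e=c+\frac{I(\zeta-c)}{I(1)},\qquad \lambda=\Big\lfloor\frac M{4h}\Big\rfloor .$$

With $x''=2^{-t}x$, the result is the shift $(e+7x'',x'')$ and the rational function

$$G''(z)=I(\varphi_z),\qquad \varphi_z(\zeta)=\Big(\frac{\zeta-e}{z-e}\Big)^{\lambda}\frac1{\zeta-z}. \tag{6.1}$$

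There are at most $Ch$ moves from any shift, and none of them consults $P$. A move which calls for division by zero is discarded. Most moves produce meaningless results. We show that from a regular shift with a valid model, at least one move is useful.

Let $(s,x)$ be regular, and fix a zero $\rho$ nearest to $s$. Call the shift *split* if some zero $\rho'$ satisfies

$$x/128\le|\rho'-\rho|\le5x,$$

and *isolated* otherwise. Observe that $d(z)=|z-\rho|$ on the segment from $s$ to $\rho$.

**LEMMA 6.1.** *Let $(s,x)$ be split. For some lattice point $a$, the shift $(a,x')$ is regular and has at most $5/8$ times the potential of $(s,x)$. If $G$ is a model of precision $L$, some step produces this shift with a model of its nominal precision.*

*Proof.* We use two curves. The first follows the segment from $s$ toward $\rho$ and stops at distance $7x'$ from $\rho$. The second follows the same segment to distance $|\rho'-\rho|\ge512x'$ from $\rho$. It then follows the circle about $\rho$ toward $\rho'$, and stops at the first point where $d=7x'$.

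Both curves satisfy the hypotheses of Lemma 5.2. Let $s_1,s_2$ be points of the corresponding regions within $x'$ of their ends. Then $6x'\le d(s_j)\le8x'$, so both shifts $(s_j,x')$ are regular. Moreover $|s_j-s|\le16x$ and $|s_1-s_2|\ge503x'\ge8\cdot32x'$. Apply Lemma 3.1(iii) with $r=32x$ and $r'=32x'$. ∎

Now let $(s,x)$ be isolated. Let $Z$ be the multiset of zeros at distance less than $x/128$ from $\rho$. All other zeros are farther than $5x$ from $\rho$. Let $Z$ have $\mu$ elements and centroid $g$, and put

$$\delta=\max_{\rho_i\in Z}|\rho_i-g|\le x/64 .$$

Let $t$ be the largest integer in $[5,h]$ with $2^{-t}x\ge2\delta$, and put $x''=2^{-t}x$. A *successor* of $(s,x)$ is any shift $(e+7x'',x'')$ with $|e-g|\le x''/2$.

**LEMMA 6.2.** *A successor is regular, and its potential does not exceed that of $(s,x)$. If $t=h$, its potential is at most half as large. If $t<h$, the successor is split.*

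*Proof.* We have $Z\subset D(e,x'')$. The points of $Z$ are thus at distances between $6x''$ and $8x''\le x/4$ from $e+7x''$, and the other zeros are farther than $4x$ from it. So the successor is regular. Its disk lies in $D(s,32x)$, and the assertions about the potential follow from Lemma 3.1(i).

If $t<h$, then $\delta>x''/4$. The diameter of $Z$ is at least $\delta$, because $g$ lies in its convex hull. Hence every point of $Z$ has another at distance between $x''/8$ and $2x''$. ∎

**LEMMA 6.3.** *Let $G$ be a model of precision $L$ at an isolated shift. Some jump produces a successor with a model of its nominal precision.*

*Proof.* Take $t$ as above, and take a lattice point $c$ within $x'$ of $\rho$. Let $\Gamma$ follow the segment from $s$ toward $\rho$ until it meets the circle $|\zeta-c|=x$, and then go around that circle. Use the region given by Lemma 5.2. After an affine change of variable we may suppose $c=0$ and $x=1$. Then

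$$|\tilde F_j-F(\zeta_j)|\le2^{16}n2^{-M}.$$

On the annulus $1/2\le|\zeta|\le2$ we have $|F|\le3n$. Let $\varphi$ be analytic there, with $|\varphi|\le B$. The $j$th Laurent coefficient of $\zeta F\varphi$ has modulus at most $6nB2^{-|j|}$. Averaging over the $M$th roots of unity retains exactly the coefficients whose index is divisible by $M$. Since $M\ge50(h+J)$,

$$\Big|I(\varphi)-\frac1{2\pi i}\oint_{|\zeta|=1}F\varphi\,d\zeta\Big|\le(24+2^{16})nB2^{-M}\le B2^{-M/2}. \tag{6.2}$$

For $\varphi=1$ and $\varphi=\zeta$ the normalized integrals are $\mu$ and $\mu g$. Hence $|e-g|\le3\cdot2^{-M/2}\le2^{-h-1}$, and the new shift is a successor.

Let $z\in D(e+7x'',x'')$. Then $|z|<1/3$ and $|z-e|\ge6x''$. By the residue theorem,

$$\frac1{2\pi i}\oint_{|\zeta|=1} F\varphi_z\,d\zeta=F(z)+\sum_{\rho_i\in Z}\varphi_z(\rho_i),\qquad |\varphi_z(\rho_i)|\le\frac{6^{-\lambda}}{5x''}.$$

Since $\lambda\ge3$, on the annulus we have $|\varphi_z|\le6(2x'')^{-\lambda}\le2^{h\lambda}$. From (6.1) and (6.2),

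$$|G''(z)-F(z)|\le\frac{n6^{-\lambda}}{5x''}+2^{h\lambda-M/2}\le\frac n{x''}2^{-\lambda}.$$

Finally, $\lambda\ge M/(8h)\ge\theta L/(16h)$. ∎

Together these lemmas show that *at most two suitable moves lead from a regular shift to another regular shift with at most $5/8$ times its potential.*

## 7. The three-stage algorithm

The algorithm has an integer parameter $\ell\ge5$, which governs how far it looks ahead. It maintains a disk $D=D(c,r)$ containing a zero. One *pass* consists of the following stages.

**Stage 1 (Fixed-shift process).** Let

$$L=\lceil L_*(16h/\theta)^{4\ell}\rceil,\qquad s_j=c+j2^{-\ell}r,\quad j=1,\dots,2^\ell .$$

With one division, calculate the first $L$ Taylor coefficients of $F$ at every $s_j$. Form the shifts $(s_j,2^{-i}r)$ for $0\le i\le\ell$, each with its Taylor polynomial and nominal precision $L$.

**Stage 2 (Variable-shift process).** From each of these shifts, carry out every sequence of at most $4\ell$ moves. The disks of all the shifts obtained, including those of Stage 1, are the *candidates*.

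**Stage 3 (Selection).** With one division, test all the candidates as in §4. Among the accepted candidates choose a disk $D(c',r')$ which minimizes $\hat\nu^{\,h}r'$, and replace $D$ by $D(c',32r')$. If none is accepted, leave $D$ unchanged.

A *trial* starts from the unit disk and makes $\lceil4J/\ell\rceil$ passes. If the final radius is at most $2^{-b}$, the algorithm returns the center. Otherwise it begins a new trial. The sample size $R$ is chosen in the proof of Theorem 8.1.

**LEMMA 7.1.** *Some candidate contains a zero and has potential at most $C\ell2^{-\ell}\Phi(D)$.*

*Proof.* Put $x_0=2^{-\ell}r$. Suppose first that $d(s_j)\ge5x_0$ for some $j$. Since $D$ contains a zero, $d(s_j)\le2r$. Hence one of the shifts $(s_j,2^{-i}r)$ is regular. Its disk lies in $D(c,33r)$, so its potential is at most $C\Phi(D)$, and its Taylor polynomial is a model of precision $L$.

The nominal precision stays at least $L_*$ for $4\ell$ moves. By §6, some sequence of at most $4\ell$ moves ends at a regular shift and multiplies the potential by at most $(5/8)^{2\ell}<2^{-\ell}$.

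Suppose instead that $d(s_j)<5x_0$ for all $j$. Then every candidate $D(s_j,32x_0)$ contains a zero. For any zero $\rho$, the sum

$$\sum_j\min\Big(1,\frac{x_0}{|\rho-s_j|}\Big)$$

is at most $C\ell$, by comparison with the harmonic series. If $|\rho-c|>2r$, it is also at most $2r/|\rho-c|$. Therefore $\sum_j\nu(s_j,x_0)\le C\ell\,\nu(D)$. Choose the smallest term and apply Lemma 3.1(ii), noting that $32x_0\le r$. ∎

## 8. Proof of global convergence and of the cost bound

We first count divisions.

**THEOREM 8.1.** *There are absolute constants $\ell_0,C_0$ with the following property. Let $P$ have all its zeros in the unit disk, let $b\ge1$ and $\ell\ge\ell_0$, and put*

$$k=(h^\ell J)^{C_0}.$$

*The algorithm terminates with probability one, and its answer is always within $2^{-b}$ of a zero. It makes an expected number $O(1+\log n/\ell)$ of divisions of degree $k$, and an expected number $O(k(1+\log n/\ell))$ of other operations.*

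*Proof.* By the first assertion of Lemma 4.2, the current disk always contains a zero. Hence any answer is correct.

A pass has at most $2^\ell(\ell+1)(Ch)^{4\ell}\le h^{C\ell}$ candidates, and $L\le h^{C\ell}J$. Every function in Stage 2 is rational of degree $O(L)$, so a move costs $L^{O(1)}$ operations. A trial forms at most $(h^\ell J)^C$ estimates. Apply Lemma 4.1 to each estimate, conditionally on the earlier passes. For a suitable $R\le(h^\ell J)^C$, all the estimates in a trial are accurate with probability at least $1/2$. If $C_0$ is large enough, both divisions of a pass have degree at most $k$, and the rest of the pass has expected cost $O(k)$.

Suppose that all estimates in a trial are accurate. In any pass, the candidate $D^*$ of Lemma 7.1 is accepted. Its estimated weight is at most $11\nu(D^*)$, because $\nu(D^*)\ge1$. By Lemma 4.2, the selected candidate has potential at most $176\,\Phi(D^*)$. Enlarging its radius by the factor 32 multiplies the potential by at most 64. Thus the pass multiplies $\Phi(D)$ by at most

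$$C\ell2^{-\ell}\le2^{-\ell/2},$$

provided $\ell_0$ is large enough. At the end of the trial, $\Phi(D)\le n2^{-2J}\le1/n$. By (3.1) the trial succeeds. The expected number of trials is therefore at most two. ∎

When $h$ exceeds a small power of $n$, the degree $k$ is too large for Lemma 2.1. In that range we find successors directly from $P$.

**LEMMA 8.1.** *Let $m\ge64J$ be a power of two. Given a shift $(s,x)$ and a lattice point $c$, one can produce at most nine shifts with $O(1+\log h/\log m)$ divisions, each serving at most $O(mJ)$ estimates. The degree of each division and the expected additional work are $(mR\log h)^{O(1)}$.*

*If $(s,x)$ is isolated, $|c-\rho|\le x'$, and the estimates are accurate, then one of the shifts produced is a successor.*

*Proof.* Scale so that $x=1$. We describe the procedure under the last hypotheses. Otherwise it runs formally, within the same bounds, and stops if it would divide by zero. Put $t^*=-\log\delta$, which may be infinite. The exponent of a successor is $t=\min(h,\lfloor t^*\rfloor-1)$.

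Suppose we know that $Z\subset D(e_0,2^{-u})$, with $u\ge6$ even. Initially we may take $e_0=c$ and $u=6$. Put $y=2^{-u/2}$ and $v_i=\rho_i-e_0$. With $\omega$ a primitive $m$th root of unity, one division gives

$$A_\alpha=\frac1m\sum_{j<m}(y\omega^j)^{\alpha+1}F(e_0+y\omega^j)=\sum_i\frac{v_i^\alpha}{1-(v_i/y)^m},\qquad \alpha=0,1 .$$

We have $|v_i|\le y^2$ on $Z$ and $|v_i|\ge1$ off $Z$. Hence $A_0$ and $A_1$ are within $2ny^m$ of $\mu$ and $\mu(g-e_0)$, respectively. This determines the integer $\mu$. Moreover $e=e_0+A_1/A_0$ satisfies

$$|e-g|\le8ny^m\le2^{-2p_0},\qquad p_0=um/8 . \tag{8.1}$$

For an integer $0\le p\le p_0$, use the center $e$ and the radii $a_j=2^{-p}\kappa^j$. Say that $p$ *succeeds* if $\hat N(a_j)\ge\mu-1/2$ for $1\le j\le J$. Let $n_j=\mu-N(a_j)$ count the points of $Z$ outside $D(e,a_j)$.

If $n_0\ge1$, then $n_{j+1}\le2n_j$ for some $j<J$, and (4.2) gives $\hat N(a_{j+1})\le\mu-7/8$. If $n_J=0$, then $p$ succeeds by Lemma 4.1. Using (8.1), we conclude the following.

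- If $p$ succeeds, then $Z\subset D(e,2^{-p})$ and $t^*\ge p-1$.
- If $p$ fails, then $Z\not\subset D(e,2^{-p-5})$ and $t^*\le p+6$.

Try $p=p_0$. If it succeeds and $p_0\ge h+2$, then $t=h$. If it succeeds and $p_0<h+2$, repeat the construction with $e_0=e$ and $u=p_0$. Each repetition multiplies $u$ by $m/8\ge\sqrt m$.

If $p_0$ fails, keep $e$ fixed and regard $p=0$ as a success. By an $m$-ary search, with one division per round, find a successful $p$ for which $p+1$ fails. This takes $O(1+\log h/\log m)$ rounds. Now $p-1\le t^*\le p+7$, which leaves at most nine values of $t$.

For each remaining value output $(e+7\cdot2^{-t},2^{-t})$. For the correct value, (8.1) gives $|e-g|\le2^{-t-1}$. ∎

We can now prove the main result.

**THEOREM 8.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $P$ have degree $n\ge2$ and all its zeros in the unit disk, and let $1\le b\le2^{n^\gamma}$. In the exact arithmetic model of §1, a randomized algorithm which never gives a wrong answer finds a point within $2^{-b}$ of a zero at expected cost*

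$$O\big(n\sqrt{\log n\,\log h}+n\log h\big),\qquad h=16+\lceil b/\log n\rceil .$$

*In particular, the expected cost is $O(n\sqrt{\log n})$ for $b=O(\log n)$, and $o(n\log n)$ for $b=n^{o(1)}$.*

*Proof.* For bounded $n$, the number $b$ is bounded and Theorem 8.1 suffices. So let $n$ be large, and let $\eta>0$ be a small absolute constant.

*The case $h\le n^\eta$.* In Theorem 8.1 take

$$\ell=\max\big(\ell_0,\big\lceil\sqrt{\log n/\log h}\,\big\rceil\big).$$

Then

$$\log k\le C\big(\sqrt{\log n\log h}+\log h+\log J\big).$$

Thus $k\le\sqrt n$ if $\eta$ is small enough. By Lemma 2.1 the expected cost is

$$O\big(n\log k+n(1+\log n/\ell)\big)=O\big(n\sqrt{\log n\log h}\big).$$

*The case $h>n^\eta$.* Take $\ell=\ell_0$ and dispense with the models. From a shift $(s,x)$, let the moves produce all shifts $(a,x')$ with $a$ in the lattice, together with the outputs of Lemma 8.1 for every lattice point $c$. There are now $O(1)$ candidates in a pass.

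When the estimates are accurate, Lemmas 6.1, 6.2 and 8.1 show that Lemma 7.1 still holds. The proof of Theorem 8.1 then shows that the trial succeeds. The answer is always correct, since Stage 3 is unchanged.

A trial uses $O(J(1+\log h/\log m))$ divisions. A sample size $R=(m\log h)^{O(1)}$ makes all its estimates accurate with probability at least $1/2$. Choose $m$ to be a power of two between $n^\gamma$ and $2n^\gamma$. Since $\log h\le n^\gamma+5$, the degree of each division and the expected additional work are at most $\sqrt n$ when $\gamma$ is small enough. By Lemma 2.1 the expected cost is $O(n\log n+n\log h)=O(n\log h)$. ∎

*Note.* If $P$ is real, run the algorithm with $b+1$ in place of $b$, and let $c$ be the answer. If $|\operatorname{Im}c|>2^{-b-1}$, the zeros of the real quadratic $(z-c)(z-\bar c)$ approximate a nonreal conjugate pair of zeros of $P$. Otherwise $\operatorname{Re}c$ is within $2^{-b}$ of a zero.

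## 9. A lower bound on the number of divisions

We now allow an algorithm unlimited computation and randomization, but let it learn about $P$ only from its degree and from divisions. The hard polynomials are compositions, of which each division can uncover only one further layer. Arguments of this general kind are familiar in parallel optimization; see Nemirovski [9].

**THEOREM 9.1.** *Let $k\ge\max(4,\log n)$ be an integer, and let $t=\lfloor\log n/(3\log k)\rfloor\ge2$. No algorithm which makes at most $t-2$ divisions of degree $k$ can return a point within $n^{-10}$ of a zero, with probability at least $1/2$, for every monic polynomial of positive degree at most $n$ with zeros in the unit disk.*

*Proof.* Let $m=k^3$, so that $m^t\le n$ and $t\le k$. With independent standard complex Gaussian variables $\xi_{ji}$, define

$$Q_j(w)=m^7\Big(w^m-1+m^{-3}\sum_{i<m}\xi_{ji}w^i\Big),\qquad j=1,\dots,t .$$

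For a point $z$ put $w_1=2z$ and $w_{j+1}=Q_j(w_j)$. Let $P(z)$ be $w_{t+1}$ divided by its leading coefficient, which is not random.

Let $E$ be the event that all $|\xi_{ji}|\le m$. Its complement has probability at most $tm\exp(-m^2)$. On $E$,

$$|w|^m\ge2\ \text{ implies }\ |Q_j(w)|\ge m^7/2,\qquad |w|^m\le8\ \text{ implies }\ |Q_j'(w)|\le m^9 . \tag{9.1}$$

By backward induction, at a zero of $P$ all the $w_j$ satisfy $|w_j|^m<2$. In particular, the zeros lie in the unit disk. If $z$ is within $n^{-10}$ of a zero, forward induction with (9.1) shows that for $j\le t$ the number $w_j$ differs from its value at that zero by at most $2n^{-10}m^{9(j-1)}\le1/m$. Thus on $E$ a correct answer has $|w_t|\le3$.

A division is equivalent to a request for at most $k$ Taylor coefficients in all, at the zeros of the divisor. We give the algorithm the same number of coefficients of every $Q_j$ at the corresponding points $w_j$. By the chain rule, this determines what it asked for. We treat the final answer as one more request.

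Call an argument $w_j$ *near* if $|w_j|\le4m$. A *violation* occurs when request number $i$ has a near argument $w_{j+1}$ with $i\le j<t$. There are at most $t-1$ requests, so on $E$ a correct answer entails a violation.

Fix $i\le j<t$ and one point of request $i$, and suppose that no earlier request had a violation. Then none of the earlier arguments of $Q_j$ was near. Condition on the random choices of the algorithm, on the polynomials other than $Q_j$, and on the data revealed about $Q_j$ in earlier requests. The present argument $w_j$ is then fixed. If $|w_j|>2$, then by (9.1) the argument $w_{j+1}$ cannot be near on $E$. So assume $|w_j|\le2$.

Each earlier request was determined by the data preceding it. Hence, about its conditional mean, the vector $(\xi_{j0},\dots,\xi_{j,m-1})$ is standard Gaussian on the subspace annihilated by the revealed linear functionals. That subspace contains the coefficient vector of

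$$U(w)=\prod_v(1-w/v),$$

where $v$ runs with multiplicity over the at most $kt<m$ earlier arguments of $Q_j$. Since every $|v|>4m$, this vector has Euclidean norm at most 2, and $|U(w_j)|\ge1/2$.

It follows that $Q_j(w_j)$ is conditionally complex Gaussian with standard deviation at least $m^4/4$. It is near with probability at most $256m^{-6}$. There are at most $kt^2\le m$ choices of $i$, $j$ and the point. Therefore the probability that $E$ holds and the answer is correct is at most $256m^{-5}$. This is less than half the probability of $E$, which proves the theorem. ∎

For $b=10\log n$ the parameter $h$ is constant. If $k\ge(\log n)^C$, Theorem 8.1 applies with $\ell$ proportional to $\log k$. Theorem 9.1 and Markov's inequality give the matching lower bound on the expected number of divisions. Thus, for $(\log n)^C\le k\le n^{1/12}$, the optimal expected number of divisions of degree $k$ at this tolerance is

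$$\Theta(\log n/\log k).$$

With the costs of Lemma 2.1, the total $n\log k+n\log n/\log k$ is least when $\log k$ is of order $\sqrt{\log n}$. Whether a different method can find a zero to this tolerance in $o(n\sqrt{\log n})$ operations remains open.
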